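\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf How Many Matches Reveal an Unbalanced League?
Sharp Detection Laws at Every Structural Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A league can be unbalanced long before its results show it. Li, Xu and Hu
measure imbalance by a radius $r$, the sum of the ability gaps over a
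comparison graph, and prove an inverse-square law for the number of matches
needed to detect it. Their law concerns the limit $r\downarrow0$, one
particular test, and the most favorable abilities. We remove all three
restrictions. We first determine their sample size exactly, for every
connected graph and every radius. We then show that guaranteed detection of
all ability vectors of radius $r$, with the best fixed schedule and the best
test, takes order $(\sum_iD_i^{4/5})^{5/2}r^{-2}+N\log N$ matches, where
$D_1,\ldots,D_N$ are the degrees of the graph. For the complete graph we
find the sharp constants. With binary outcomes, level $\alpha$ and power
$1-\nu$, the number of matches is
\[
\{1+o(1)\}\max\Bigl\{\tfrac{2\sqrt2}{3}(z_{1-\alpha}+z_{1-\nu})
N^{9/2}r^{-2},\ \tfrac12N\log_2N\Bigr\}
\]
as $N\to\infty$, uniformly over all $r>0$. The guaranteed laws also cover
draws and home advantage, and need no bound on the abilities.
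\end{abstract}

\section{Introduction}

Paired comparisons are used to rank sports teams, products and language
models. Before a ranking is interpreted, one should ask whether the
competitors differ at all, and how many comparisons it would take to find
out. The model of \citet{BT} is the usual setting for this question. The
classical test of equality in a round robin rejects when the win totals are
too dispersed \citep{David,BF}.

\citet{LXH} connect this question to competitive balance in sports. They
constrain the sum of the ability gaps over a comparison graph to be at most
a radius $r$, and show that the sum equals $r$ when the constraint binds
(their Theorem~3.4). Their inverse-square detection law (Theorem~3.10) gives
the radius its statistical meaning. It states that, as $r\downarrow0$, a
binomial test on the wins of one team needs a number of matches proportional
to $r^{-2}$. The authors note that this expansion should not be used at the
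radii fitted to real leagues. The law also takes a supremum of the power
over abilities, so it says when detection first becomes possible and gives
no guarantee that an unbalanced league will be detected.

Guarantees are the subject of minimax testing \citep{IS}. When all pairs are
compared equally often, \citet{RBSS} give a lower bound for two-sample
testing in the Bradley--Terry model, and \citet{KSY} find the order of the
threshold for detecting a ranking planted in one round robin. Both results
point to about $\sqrt N/\Delta^2$ matches for $N$ teams with typical gap
$\Delta$. They leave constants unspecified and do not optimize the schedule.
\citet{MS} test the fit of the model itself, which is a different null
hypothesis. For other binary models, \citet{MPL} and \citet{MMS} show that
very sparse signals of any strength are undetectable with fewer than
logarithmically many observations per coordinate. Weighted chi-square tests
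for $\ell_1$ separation under given unequal noise levels appear in
\citet{VV} and \citet{CMS}.

We strengthen the inverse-square law in three steps. First, we replace it by
an identity that holds for every connected graph and radius
(Theorem~\ref{thm:exact}). Second, we determine the number of matches that
guarantees detection, minimized over all fixed schedules and all tests, up
to constants that do not depend on the graph, its size or the radius
(Theorem~\ref{thm:graph}). Third, for the complete graph, which is the one
used in all the analyses of \citet{LXH}, we determine this number up to a
factor $1+o(1)$, simultaneously for all radii (Theorem~\ref{thm:sharp}).
This last theorem is our main result. It gives the optimal constant in the
inverse-square law, the radius at which the law ends, and the law that
replaces it. Proofs are in the Supplementary Material.

\section{Motivating Examples}
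\label{sec:examples}

Table~\ref{tab:examples} lists three ability vectors with the same radius
$r=\sum_{i<j}|\theta_i-\theta_j|$. Near parity, the information in a round
robin is proportional to the last column, which varies by a factor of order
$N$.

\begin{table}[htbp]
\centering
\caption{Three leagues with radius $r$ on the complete graph.}
\label{tab:examples}
\begin{tabular}{@{}lll@{}}
\toprule
Configuration & Gap between adjacent tiers & $\sum_i(\theta_i-\bar\theta)^2$\\
\midrule
One dominant team & $r/(N-1)$ & $r^2/\{N(N-1)\}$\\
Two equal tiers & $4r/N^2$ & $4r^2/N^3$\\
Equally spaced teams & $6r/\{N(N^2-1)\}$ & $3r^2/\{N(N^2-1)\}$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Why a local law is not enough.}
Take $N=20$, level $0.05$, power $0.8$ and $r=100$, close to the smaller
Premier League radius fitted by \citet{LXH}. Their asymptotic formula gives
about $1.1$ matches. The true value is $4$, since their test cannot reject
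any earlier.

\textbf{Why the best case is not enough.}
Their sample size is attained by the first row of the table, when the
monitored team is the dominant one. In the third row with $N$ odd, the middle
team beats the field with probability exactly $1/2$. Monitoring its wins
reveals nothing at any horizon.

These examples lead to three questions.
\begin{enumerate}[label=(Q\arabic*)]
\item \textit{What is the best-case law away from parity?}
\item \textit{How many matches detect every configuration of radius $r$?}
\item \textit{Which schedule and test are optimal, and over what range of
radii does the inverse-square law hold?}
\end{enumerate}

\section{Detection Laws for a General Comparison Graph}
\label{sec:general}

\subsection{Paired-comparison model}

Let $A$ be the oriented incidence matrix of a connected loopless multigraph
on $N\ge2$ teams, with degrees $D_1,\ldots,D_N$. Thus $\|A\theta\|_1$ is the
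sum of $|\theta_i-\theta_j|$ over the edges. Neither this sum nor the
likelihood changes when a constant is added to $\theta\in\mathbb R^N$, so we
impose no centering.

Matches are independent. When $i$ hosts $j$ and $u=\theta_i-\theta_j$, the
outcome $y\in\{1,0,-1\}$ is a home win, draw or home loss with probabilities
\begin{equation}\label{eq:model}
q_1(u)=\sigma(u+\eta-\kappa),\quad q_{-1}(u)=\sigma(-u-\eta-\kappa),\quad
q_0(u)=(e^{2\kappa}-1)q_1(u)q_{-1}(u),
\end{equation}
where $\sigma(x)=(1+e^{-x})^{-1}$. These sum to one and form the ordered
model of \citet{LXH}. The home effect $\eta\in\mathbb R$ and the threshold
$\kappa\ge0$ are fixed and known. The draw category is omitted if
$\kappa=0$, and the \emph{binary model} is $\eta=\kappa=0$. Put
$p_y=q_y(0)$ and
\[
I=(1-p_1)(1-p_0)(1-p_{-1}),\qquad J=\log\frac1{p_1p_{-1}}.
\]
The score $s(y)=q_y'(0)/p_y$ takes the values $s(1)=1-p_1$,
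$s(0)=p_{-1}-p_1$ and $s(-1)=p_{-1}-1$. At parity it has mean zero and
variance $I$. In the binary model, $I=1/4$ and $J=\log4$.

Throughout, $\alpha,\nu\in(0,1)$ are fixed with $\alpha<1-\nu$. We write
$\Phi$ for the standard normal distribution function, $z_x=\Phi^{-1}(x)$, and
$z_*=z_{1-\alpha}+z_{1-\nu}>0$.

\subsection{The best-case law at every radius}

We recall the setting of \citet[Theorem~3.10]{LXH}, which uses the binary
model. Team $i$ plays $m$ matches, winning each with probability
$w_i(\theta)=(N-1)^{-1}\sum_{j\ne i}\sigma(\theta_i-\theta_j)$. Parity is
rejected if its number of wins differs from $m/2$ by more than
$z_{1-\alpha/2}\sqrt m/2$. Let $m_i(r)$ be the least $m$ at which the power
reaches $1-\nu$ for some $\theta$ with $\|A\theta\|_1\le r$, and let
$\delta_i(r)$ be the maximum of $|w_i(\theta)-1/2|$ over such $\theta$. Let
$d_{\alpha,\nu}>0$ solve
\[
P(d_{\alpha,\nu})=1-\nu,\qquad
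P(x)=\Phi(x-z_{1-\alpha/2})+\Phi(-x-z_{1-\alpha/2}).
\]
Their theorem is that $m_i(r)\sim d_{\alpha,\nu}^2/(4c_{A,i}^2r^2)$ as
$r\downarrow0$, where $c_{A,i}=\lim_{r\downarrow0}\delta_i(r)/r$.

For $j\ne i$ let $a_j$ be the number of edges joining $i$ to $j$. Let $A'$ be
the incidence matrix of the graph with $i$ deleted, and set
\begin{equation}\label{eq:b}
b=\arg\min_{x\in\mathbb R^{N-1}}\ \tfrac12\|x-a\|_2^2+\|A'x\|_1,
\qquad b_{\min}=\min_jb_j.
\end{equation}

\begin{theorem}[Exact best-case detection law]\label{thm:exact}
For every connected graph, every team $i$ and every $r>0$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item We have $b_{\min}>0$ and
\[
\delta_i(r)=\frac1{2(N-1)}\sum_{j\ne i}\sqrt{(1-\lambda b_j)_+},
\]
where $\lambda\in(0,1/b_{\min})$ is the unique solution of
$2\sum_jb_j\artanh\sqrt{(1-\lambda b_j)_+}=r$.
\item We have $m_i(r)=n(\delta_i(r))$, where $n(\delta)$ is the least $m$ at
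which the test has power at least $1-\nu$ against
$\mathrm{Binomial}(m,1/2+\delta)$.
\item If the actual size of the test is below $1-\nu$ for every $m$, then
\[
\Bigl|m_i(r)-\frac{d_{\alpha,\nu}^2}{4\delta_i(r)^2}\Bigr|
\le\frac{C}{\delta_i(r)},
\]
with $C$ depending only on $\alpha$ and $\nu$.
\end{enumerate}
\end{theorem}

This answers (Q1). For the complete graph $b=\mathbf1$, so
$\delta_i(r)=\frac12\tanh\{r/(2N-2)\}$. On any graph and for small $r$, only
the indices with $b_j=b_{\min}$ contribute, and
$\delta_i(r)=r/\{4(N-1)b_{\min}\}+O(r^3)$. Part (iii) then recovers the law
of \citet{LXH} with relative error $O(r)$. That one quadratic problem solves
a whole family of separable problems is an idea from submodular optimization
\citep{Fujishige,Bach}.

\begin{remark}[The size condition]
The condition in (iii) is also necessary for the original law, since without
it $m_i(r)$ stays bounded as $r\downarrow0$. For example, when $\alpha=0.05$
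the size at $m=4$ is $1/8$. The condition is mild: by Hoeffding's inequality
it holds for $\alpha=0.05$ whenever $1-\nu\ge0.3$.
\end{remark}

\subsection{Guaranteed detection}

A \emph{schedule} is a nonrandom list of $M$ ordered pairs of distinct teams,
with repetitions allowed. It need not follow the edges of $A$. Let
$M_A^*(r)$ be the least $M$ for which some schedule and some possibly
randomized test $\varphi$ satisfy
\[
\E_0\varphi\le\alpha,\qquad
\E_\theta\varphi\ge1-\nu\quad\text{whenever }\|A\theta\|_1\ge r.
\]
Define $M_A^=(r)\le M_A^*(r)$ in the same way, with power required only when
$\|A\theta\|_1=r$. This is the set in which the abilities of \citet{LXH} lie
when their constraint binds. We prove lower bounds for $M_A^=$ and upper
bounds for $M_A^*$.

\begin{theorem}[Guaranteed detection on every graph]\label{thm:graph}
Let $\Sigma=\sum_iD_i^{4/5}$. There are $c,C>0$, depending only on
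$(\alpha,\nu,\eta,\kappa)$, such that for every $N\ge2$, every connected
graph and every $r>0$,
\[
c\Bigl(\frac{\Sigma^{5/2}}{r^2}+N\log N\Bigr)\le M_A^=(r)\le M_A^*(r)\le
C\Bigl(\frac{\Sigma^{5/2}}{r^2}+N\log N\Bigr).
\]
\end{theorem}

This answers (Q2). The graph enters only through its degrees. The
coefficient $\Sigma^{5/2}$ has order $N^{5/2}$ for graphs of bounded degree
and $N^{9/2}$ for the complete graph, where the best-case coefficient has
order $N^2$. For the second term we have an explicit lower bound.

\begin{proposition}[Logarithmic floor]\label{prop:floor}
For each $\eps\in(0,1)$ there is $N_0=N_0(\eps,\alpha,\nu,\eta,\kappa)$ such
that $M_A^=(r)\ge(1-\eps)N\log N/J$ for every connected graph on $N\ge N_0$
teams and every $r>0$.
\end{proposition}

Below this floor, a dominant team cannot be told apart from the teams that
win all their matches by chance.

\section{Sharp Constants via Expander Schedules}
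\label{sec:sharp}

\subsection{The sharp detection law}

From now on $A$ is the complete graph, with each pair counted once. Define
\begin{equation}\label{eq:Mbar}
\overline M_N(r)=\max\Bigl\{\frac{z_*}{3\sqrt2\,I}\,\frac{N^{9/2}}{r^2},\
\frac{N\log N}{J}\Bigr\}.
\end{equation}

\begin{theorem}[Sharp detection law at every radius]\label{thm:sharp}
We have
\[
\lim_{N\to\infty}\ \sup_{r>0}\
\Bigl|\frac{M_A^*(r)}{\overline M_N(r)}-1\Bigr|=0,
\]
and the same holds with $M_A^=$ in place of $M_A^*$.
\end{theorem}

The guaranteed law is therefore inverse-square up to the radius
\[
r_N^*=\Bigl(\frac{Jz_*}{3\sqrt2\,I}\Bigr)^{1/2}
\frac{N^{7/4}}{\sqrt{\log N}},
\]
and further imbalance saves no matches to first order. Below $r_N^*$ the
constant is set by the equally spaced league of Table~\ref{tab:examples}.
Above $r_N^*$ it is set by a single dominant team, the configuration that is
easiest in Theorem~\ref{thm:exact}.

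The lower bound must hold for irregular and disconnected schedules. We use
abilities proportional to $(L+\eps\bar d\,\Id)^{-1/2}U$, where $L$ is the
Laplacian of the schedule, $\bar d=\tr L/(N-1)$, and $U$ has independent
uniform coordinates. A Gaussian $U$ would lose a factor $3/\pi$ in the
number of matches on a round robin. Whitening by the Laplacian was used for
estimation by \citet{Shah}, and our comparison of schedules through a convex
trace functional follows \citet{Kiefer}. We identify the limiting likelihood
ratio by matching its second moment, as in small subgraph conditioning
\citep{Janson}.

\subsection{An optimal schedule and test}

Let $F$ be the adjacency matrix of a $d$-regular loopless multigraph on the
teams, and put $\rho=\|F/d-N^{-1}\mathbf1\mathbf1^\top\|_\op$. Playing each
edge once at each venue gives $M=dN$ matches. We call a sequence of such
schedules \emph{expanding} if $\rho\to0$. Repeated double round robins are
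expanding, with $\rho=1/(N-1)$.

Let $S_i$ be the sum of the scores $s(y_g)$ over the home matches of team
$i$, minus the sum over its away matches, and put
\begin{equation}\label{eq:T}
T=\frac{\sum_iS_i^2-2\sum_gs(y_g)^2}{2dI\sqrt{2N}}.
\end{equation}

\begin{proposition}[Optimal test]\label{prop:test}
Fix $\eps>0$, and let $\gamma>0$ be small enough in terms of
$(\eps,\eta,\kappa)$. Reject parity if
\begin{enumerate}[label=(\alph*)]
\item $T>z_{1-\alpha}+\eps z_*/2$, or
\item some team wins at least $2d(1-\gamma)$ of its $2d$ matches, or loses at
least that many.
\end{enumerate}
For any radii $r_N>0$ and any expanding schedules with
$M\ge(1+\eps)\overline M_N(r_N)$, this test has, for all large $N$, size at
most $\alpha$ and power at least $1-\nu$ on $\{\|A\theta\|_1\ge r_N\}$.
\end{proposition}

This completes the answer to (Q3). The test does not use $r$. Rule (a) is a
version of the classical dispersion test. Rule (b) is needed because, when
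$d=o(\sqrt N)$, one dominant team does not change the limiting law of $T$.

\section{Discussion}

The structural radius determines the cost of detecting imbalance well beyond
a neighborhood of parity. For a league that wants a guarantee, the cost is
inverse-square up to an explicit radius and constant afterward. Sparse
expanding schedules attain it, and no irregular fixture list does better to
first order. Draws and home advantage enter only through $I$ and $J$.

Some questions remain. The sharp constants are asymptotic in $N$ and are
proved for the complete graph. For a fixed league, or another graph,
Theorem~\ref{thm:graph} gives the guaranteed cost only up to constants. We
have treated $\eta$ and $\kappa$ as known. Finally, our lower bounds concern
fixture lists fixed in advance, and do not cover schedules that are
randomized or that respond to results.

\begin{thebibliography}{99}
\bibitem[Bach(2013)]{Bach} Bach, F. (2013). Learning with submodular
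functions: a convex optimization perspective. \emph{Found. Trends Mach.
Learn.} 6, 145--373.
\bibitem[Bradley and Terry(1952)]{BT} Bradley, R. A. and M. E. Terry (1952).
Rank analysis of incomplete block designs: I. \emph{Biometrika} 39, 324--345.
\bibitem[Bruss and Ferguson(2018)]{BF} Bruss, F. T. and T. S. Ferguson
(2018). Testing equality of players in a round-robin tournament.
\emph{Math. Scientist} 43, 125--136.
\bibitem[Chhor et al.(2022)]{CMS} Chhor, J., R. Mukherjee and S. Sen (2022).
Sparse signal detection in heteroscedastic Gaussian sequence models: sharp
minimax rates. arXiv:2211.08580.
\bibitem[David(1988)]{David} David, H. A. (1988). \emph{The Method of Paired
Comparisons}, 2nd ed. Griffin.
\bibitem[de Jong(1987)]{deJong} de Jong, P. (1987). A central limit theorem
for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75,
261--277.
\bibitem[Friedman(2008)]{Friedman} Friedman, J. (2008). A proof of Alon's
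second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math.
Soc.} 195(910).
\bibitem[Fujishige(1980)]{Fujishige} Fujishige, S. (1980). Lexicographically
optimal base of a polymatroid with respect to a weight vector. \emph{Math.
Oper. Res.} 5, 186--196.
\bibitem[Ingster and Suslina(2003)]{IS} Ingster, Yu. I. and I. A. Suslina
(2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}.
Springer.
\bibitem[Janson(1995)]{Janson} Janson, S. (1995). Random regular graphs:
asymptotic distributions and contiguity. \emph{Combin. Probab. Comput.} 4,
369--405.
\bibitem[Kiefer(1975)]{Kiefer} Kiefer, J. (1975). Construction and optimality
of generalized Youden designs. In \emph{A Survey of Statistical Design and
Linear Models}, 333--353. North-Holland.
\bibitem[Kunisky et al.(2024)]{KSY} Kunisky, D., D. A. Spielman and X. Yu
(2024). Inference of rankings planted in random tournaments.
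arXiv:2407.16597.
\bibitem[Li et al.(2026)]{LXH} Li, X., M. Xu and G. Hu (2026). When do sports
leagues stop being competitive? Bayesian detection of competitive-balance
eras from match-level data. arXiv:2611.07335.
\bibitem[Makur and Singh(2024)]{MS} Makur, A. and J. Singh (2024). Minimax
hypothesis testing for the Bradley--Terry--Luce model. arXiv:2410.08360.
\bibitem[Mukherjee et al.(2018)]{MMS} Mukherjee, R., S. Mukherjee and S. Sen
(2018). Detection thresholds for the $\beta$-model on sparse graphs.
\emph{Ann. Statist.} 46, 1288--1317.
\bibitem[Mukherjee et al.(2015)]{MPL} Mukherjee, R., N. S. Pillai and X. Lin
(2015). Hypothesis testing for high-dimensional sparse binary regression.
\emph{Ann. Statist.} 43, 352--381.
\bibitem[Rastogi et al.(2020)]{RBSS} Rastogi, C., S. Balakrishnan, N. Shah
and A. Singh (2020). Two-sample testing on ranked preference data and the
role of modeling assumptions. arXiv:2006.11909.
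\bibitem[Shah et al.(2016)]{Shah} Shah, N. B., S. Balakrishnan, J. Bradley,
A. Parekh, K. Ramchandran and M. J. Wainwright (2016). Estimation from
pairwise comparisons: sharp minimax bounds with topology dependence.
\emph{J. Mach. Learn. Res.} 17(58), 1--47.
\bibitem[Valiant and Valiant(2017)]{VV} Valiant, G. and P. Valiant (2017). An
automatic inequality prover and instance optimal identity testing.
\emph{SIAM J. Comput.} 46, 429--455.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

\section{Proofs for Section~\ref{sec:general}}

We write $\|\cdot\|$ for the Euclidean norm and
$H=\Id-N^{-1}\mathbf1\mathbf1^\top$. Positive constants $c,C$ depend only on
$(\alpha,\nu,\eta,\kappa)$ and may change between occurrences. Given a
schedule, let $X$ be the $M\times N$ matrix whose row $g$ is
$(e_i-e_j)^\top$ when $i$ hosts $j$ in match $g$, and let $L=X^\top X$, so
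that $\tr L=2M$. Write $P_\theta$ for the law of the outcomes and
$s_g=s(y_g)\in[-1,1]$. The mean score at contrast $u$ is
\[
\psi(u)=p_{-1}-p_1+(1-p_{-1})q_1(u)-(1-p_1)q_{-1}(u).
\]
This function is bounded, has positive derivative and bounded second
derivative, and satisfies $\psi(0)=0$ and $\psi'(0)=I$. Hence
\begin{equation}\label{eq:psi}
|\psi(u)-Iu|\le Cu^2,\qquad c\min(|u|,1)\le|\psi(u)|\le C\min(|u|,1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{(i)} Put $v_j=\theta_i-\theta_j$ for $j\ne i$. By the symmetry
$\theta\mapsto-\theta$, the number $2(N-1)\delta_i(r)$ is the maximum of
$\sum_j\tanh(v_j/2)$ subject to
\[
V(v):=\sum_ja_j|v_j|+\|A'v\|_1\le r.
\]
Replacing $v$ by its positive part does not increase $V$ or decrease the
objective, so we may take $v\ge0$.

The optimality condition for \eqref{eq:b} is $b=a-A'^\top\zeta$, where
$\|\zeta\|_\infty\le1$ and $\zeta_e=\sign(A'b)_e$ whenever $(A'b)_e\ne0$.
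Thus, for $v\ge0$,
\begin{equation}\label{eq:base}
V(v)\ge a^\top v-\zeta^\top A'v=b^\top v,
\end{equation}
with equality if $v_j$ is a nonincreasing function of $b_j$. Taking
$v_j=\mathbb I(b_j\le0)$ gives $V(v)\le0$. Connectivity then forces $v=0$, so
$b_{\min}>0$.

Set $v_j^*=2\artanh\sqrt{(1-\lambda b_j)_+}$. As $\lambda$ runs over
$(0,1/b_{\min})$, the sum $b^\top v^*$ decreases continuously and strictly
from $\infty$ to $0$, so exactly one $\lambda$ gives $b^\top v^*=r$. By the
equality case of \eqref{eq:base}, this $v^*$ is feasible. Differentiation
shows that $v_j^*$ maximizes the concave function
$\tanh(x/2)-\lambda b_jx/2$ over $x\ge0$. So for feasible $v\ge0$,
\[
\sum_j\tanh(v_j/2)\le\sum_j\tanh(v_j^*/2)+\tfrac\lambda2(b^\top v-r)
\le\sum_j\sqrt{(1-\lambda b_j)_+},
\]
with equality at $v^*$.

\emph{(ii)} Unless the test is constant, it accepts on a set
$\{k,\ldots,m-k\}$ with $1\le k\le m/2$. As a function of the win probability
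$w$, the acceptance probability is symmetric about $1/2$ and has derivative
\[
m\binom{m-1}{k-1}\{w^{k-1}(1-w)^{m-k}-w^{m-k}(1-w)^{k-1}\}\le0
\qquad(w\ge1/2).
\]
The power is therefore nondecreasing in $|w-1/2|$, which proves (ii).

\emph{(iii)} The function $n$ is finite and nonincreasing, so it suffices to
consider $\delta\downarrow0$. The size condition implies
$n=n(\delta)\to\infty$. By the Berry--Esseen theorem, the power at horizon
$m$ is $P(2\delta\sqrt m)+O(m^{-1/2}+\delta^2)$, uniformly for
$\delta\le1/4$. It is below $1-\nu$ at $n-1$ and at least $1-\nu$ at $n$.
Since $P$ is Lipschitz,
\[
P(2\delta\sqrt n)=1-\nu+O(n^{-1/2}+\delta^2).
\]
As $P'>0$ on $(0,\infty)$, we get $2\delta\sqrt n\to d_{\alpha,\nu}$. Hence
$n^{-1/2}=O(\delta)$, and the display gives
$2\delta\sqrt n=d_{\alpha,\nu}+O(\delta)$. Squaring proves (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
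Take a schedule with $M\le(1-\eps)N\log N/J$. Let $e^{-\ell_i}$ be the
probability under parity that team $i$ wins all its matches. Each match
contributes $J$ to $\sum_i\ell_i$, so $\sum_i\ell_i\le(1-\eps)N\log N$. By
Markov's inequality, at least $\eps N/2$ teams have
$\ell_i\le(1-\eps/2)\log N$. Each of them plays at most $C\log N$ matches.
Greedy selection gives a set $\mathcal S$ of these teams, no two of which
meet, with $|\mathcal S|\ge c\eps N/\log N$.

For $i\in\mathcal S$ put $\theta^{(i)}=(r/D_i)e_i$, so that
$\|A\theta^{(i)}\|_1=r$, and let $\Lambda_i=dP_{\theta^{(i)}}/dP_0$. The
product form of $q_0$ in \eqref{eq:model} shows that, for every outcome $y$,
the ratio $q_y(u)/p_y$ is at most $1/p_1$ if $u\ge0$ and at most $1/p_{-1}$
if $u\le0$. Hence $\Lambda_i\le e^{\ell_i}$ and
$\E_0\Lambda_i^2\le N^{1-\eps/2}$. The $\Lambda_i$ depend on disjoint sets of
matches, so under $P_0$ they are independent with mean one. Every
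level-$\alpha$ test therefore satisfies
\[
\frac1{|\mathcal S|}\sum_{i\in\mathcal S}\E_{\theta^{(i)}}\varphi
\le\alpha+\bigl(N^{1-\eps/2}/|\mathcal S|\bigr)^{1/2},
\]
which is below $1-\nu$ for large $N$.
\end{proof}

The next lemma is used for both inverse-square lower bounds.

\begin{lemma}[Second moment for priors of exact radius]\label{lem:second}
Fix a schedule and a symmetric $N\times N$ matrix $B$, and suppose that
$Q=BLB$ satisfies $I\|Q\|_\op<1$. Let $U$ have independent symmetric
coordinates with $\E e^{xU_k}\le e^{x^2/2}$ for all real $x$. Let
$\mathcal G$ be an event of positive probability, determined by $U$ and
invariant under $U\mapsto-U$, on which
\[
\|ABU\|_1\ge r,\qquad\sum_g(XBU)_g^4\le\delta\le1/16.
\]
Put $t=r/\|ABU\|_1$ and $\theta=tBU$, so that $\|A\theta\|_1=r$, and let
$\overline P=\E(P_\theta\mid\mathcal G)$. Then some probability measure
$\widetilde P$ satisfies
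\[
\mathrm{TV}(\overline P,\widetilde P)\le C\sqrt\delta,\qquad
\E_0\Bigl(\frac{d\widetilde P}{dP_0}\Bigr)^2\le
1+\frac{\det(\Id-I^2Q^2)^{-1/2}-1}{\Pr(\mathcal G)^2}.
\]
\end{lemma}

\begin{proof}
On $\mathcal G$ we have $t\le1$, so $u=X\theta$ satisfies
$\sum_gu_g^4\le\delta$ and $|u_g|\le1/2$. The numbers
$\tilde q_y(u_g)=p_y\{1+s(y)u_g\}\ge p_y/2$ form a probability vector within
$Cu_g^2$ of $q(u_g)$. The chi-square divergence of $q(u_g)$ from
$\tilde q(u_g)$, and hence the Kullback--Leibler divergence, is at most
$Cu_g^4$. Let $\widetilde P_\theta$ be the product of the $\tilde q(u_g)$, and
put $\widetilde P=\E(\widetilde P_\theta\mid\mathcal G)$. Pinsker's inequality
and convexity give the first bound.

Let primes denote an independent copy. Since
$\sum_y\tilde q_y(u_g)\tilde q_y(u_g')/p_y=1+Iu_gu_g'\ge0$,
\[
\E_0\Bigl(\frac{d\widetilde P}{dP_0}\Bigr)^2
=\E\Bigl\{\prod_g(1+Iu_gu_g')\Bigm|\mathcal G,\mathcal G'\Bigr\}
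\le\E\{\exp(Itt'U^\top QU')\mid\mathcal G,\mathcal G'\}.
\]
By symmetry we may replace $\exp$ by $\cosh$. As $tt'\le1$, the result is at
most $1+\Pr(\mathcal G)^{-2}\E\{\cosh(IU^\top QU')-1\}$. Finally, applying
the bound on moment generating functions first to $U'$ and then to $U$ gives
\[
\E\cosh(IU^\top QU')=\E e^{IU^\top QU'}\le\E e^{IZ^\top QZ'}
=\det(\Id-I^2Q^2)^{-1/2},
\]
where $Z,Z'$ are independent standard Gaussian vectors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
\emph{Lower bound.} Proposition~\ref{prop:floor} and $M_A^=(r)\ge1$ give
$M_A^=(r)\ge cN\log N$ for all $N\ge2$. Now take a schedule and test attaining
$M=M_A^=(r)$, and let team $i$ play $n_i$ matches. Then $n_i\ge1$, since
otherwise $\theta=(r/D_i)e_i$ would have $P_\theta=P_0$. For a small constant
$\gamma>0$, let
\[
B=\diag(\beta_i),\qquad\beta_i=\gamma D_i^{1/5}\Sigma^{-1/4}n_i^{-1/2},
\]
and let $U$ consist of independent uniform signs. Then
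$\sum_in_i^2\beta_i^4=\gamma^4$, and
$\sum_g(XBU)_g^4\le8\sum_in_i\beta_i^4\le8\gamma^4$. Since
$L\preceq2\diag(n_i)$, we have $0\preceq Q\preceq2\diag(n_i\beta_i^2)$ and so
$\|Q\|_F\le2\gamma^2$.

Put $V=\sum_iD_i\beta_i$. Always $\|ABU\|_1\le V$, while
$\E\|ABU\|_1\ge V/2$ because
$\E|\beta_iU_i-\beta_jU_j|=\max(\beta_i,\beta_j)$. Hence
$\mathcal G=\{\|ABU\|_1\ge V/4\}$ has probability at least $1/3$. If
$V/4\ge r$, Lemma~\ref{lem:second} gives
$\mathrm{TV}(\overline P,P_0)\le C\gamma^2<1-\nu-\alpha$ for small $\gamma$,
contradicting the power of the test. So $V<4r$. By H\"older's inequality,
\[
\Sigma=\sum_i(D_i^{6/5}n_i^{-1/2})^{2/3}n_i^{1/3}
\le\Bigl(\sum_iD_i^{6/5}n_i^{-1/2}\Bigr)^{2/3}(2M)^{1/3}.
\]
Thus $V\ge\gamma\Sigma^{5/4}/\sqrt{2M}$, and
$M\ge\gamma^2\Sigma^{5/2}/(32r^2)$.

\emph{Upper bound.} For a large constant $C_0$, let each team $i\ge2$ host
team~$1$ exactly
\[
n_i=1+\bigl\lceil C_0(D_i^{4/5}\Sigma^{3/2}r^{-2}+\log N)\bigr\rceil
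\]
times. The total is of the required order. Let $s_{i1},\ldots,s_{in_i}$ be
the scores and $\bar s_i$ their average. Put $u_i=\theta_i-\theta_1$ and
$c_0=\min\{\psi(1),-\psi(-1)\}$. Reject if
\[
\max_{i\ge2}|\bar s_i|>c_0/2\qquad\text{or}\qquad
Y:=\sum_{i\ge2}\frac{D_i^{2/5}}{n_i}\sum_{g\ne h}s_{ig}s_{ih}
>\sqrt{C_0\Sigma}.
\]
By Hoeffding's inequality, $|\bar s_i-\psi(u_i)|<c_0/2$ for all $i$ except
with probability $2N^{1-C_0c_0^2/8}$. This bounds the size of the first rule,
and also its type-II error when some $|u_i|\ge1$.

The variable $n_i^{-1}\sum_{g\ne h}s_{ig}s_{ih}$ has mean
$(n_i-1)\psi(u_i)^2$ and variance at most $2+4(n_i-1)\psi(u_i)^2$. Since
$D_i^{2/5}\le\sqrt\Sigma$, it follows that
$\operatorname{Var}Y\le2\Sigma+4\sqrt\Sigma\,\E Y$. Under parity $\E Y=0$. If
$\|A\theta\|_1\ge r$ and all $|u_i|<1$, then
\[
r^2\le\Bigl(\sum_iD_i|u_i|\Bigr)^2\le\Sigma\sum_iD_i^{6/5}u_i^2,
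\]
and \eqref{eq:psi} gives $\E Y\ge cC_0\sqrt\Sigma$. In these two cases
Chebyshev's inequality bounds the error of the second rule by $C/C_0$. Taking
$C_0$ large completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:sharp}}

Limits are taken as $N\to\infty$. Radii, schedules and abilities may depend
on $N$, and implied constants may depend on the fixed number $\eps$. We use
two published results.
\begin{itemize}
\item \citet{deJong}: let the $\xi_g$ be independent copies of a bounded
variable with mean zero and variance one. If the symmetric matrices $W$ have
zero diagonal and $\|W\|_\op/\|W\|_F\to0$, then
$\xi^\top W\xi/(\sqrt2\|W\|_F)\Rightarrow N(0,1)$.
\item \citet{Friedman}: for each even $d_0\ge4$ and all large $N$, there is a
simple $d_0$-regular graph on $N$ vertices whose adjacency eigenvalues, apart
from the largest, are at most $2\sqrt{d_0-1}+1$ in absolute value.
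\end{itemize}

\begin{lemma}[Quadratic score statistics]\label{lem:clt}
Suppose $M/N\to\infty$. Let $K$ be a symmetric $M\times M$ matrix with
\[
0\preceq K\preceq2\,\Id,\qquad\max_gK_{gg}=O(N/M),\qquad
\|K\|_F^2/N\to\omega\in(0,\infty).
\]
Put $T_K=\sum_{g\ne h}K_{gh}s_gs_h/(I\sqrt{2\omega N})$. For any sequence of
ability vectors, let $\Psi_g=\psi((X\theta)_g)$. Then under $P_\theta$:
\begin{enumerate}[label=(\roman*)]
\item $I\sqrt{2\omega N}\,T_K=\Psi^\top K\Psi+o(\|\Psi\|^2)
+O_P(\|\Psi\|+\sqrt N)$;
\item if $\|\Psi\|^2=O(\sqrt N)$, then
$T_K-\Psi^\top K\Psi/(I\sqrt{2\omega N})\Rightarrow N(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W$ be $K$ with its diagonal set to zero. Then $\|W\|_\op\le2$,
\[
\|W\|_F^2=\|K\|_F^2-O(N^2/M)=\omega N+o(N),\qquad
\sum_hW_{gh}^2\le(K^2)_{gg}\le2K_{gg}.
\]
With $\xi_g=s_g-\Psi_g$,
\[
I\sqrt{2\omega N}\,T_K=\Psi^\top W\Psi+2\Psi^\top W\xi+\xi^\top W\xi.
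\]
The first term is $\Psi^\top K\Psi+O(N/M)\|\Psi\|^2$. The other two are
centered, with variances at most $16\|\Psi\|^2$ and $2\|W\|_F^2$. This proves
(i), and reduces (ii) to a limit theorem for $\xi^\top W\xi$.

Couple each $y_g$ with an outcome $y_g^0$ having the parity law,
independently over $g$, so that
$\Pr(y_g\ne y_g^0)\le C\min\{|(X\theta)_g|,1\}\le C|\Psi_g|$. Put
$\xi_g^0=s(y_g^0)$. Then $\E(\xi_g-\xi_g^0)^2\le C|\Psi_g|$. The variables
$\xi_g\xi_h-\xi_g^0\xi_h^0$, $g<h$, are centered and uncorrelated, with
variances at most $C(|\Psi_g|+|\Psi_h|)$. Hence
\[
\E(\xi^\top W\xi-\xi^{0\top}W\xi^0)^2\le C\sum_g|\Psi_g|\sum_hW_{gh}^2
=O\bigl(N\|\Psi\|/\sqrt M\bigr)=o(N).
\]
Now apply de Jong's theorem to $\xi^0/\sqrt I$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
Here $d=M/N\ge(1+\eps)\log N/J$. Put $K=XX^\top/(2d)$. Its diagonal entries
are $1/d$, and its nonzero eigenvalues are those of $L/(2d)=\Id-F/d$. For
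large $N$ there are $N-1$ of them, all in $[1-\rho,1+\rho]$. So
Lemma~\ref{lem:clt} applies with $\omega=1$, and $T_K$ is the statistic
\eqref{eq:T}.

\emph{Size.} The size of rule (a) tends to
$1-\Phi(z_{1-\alpha}+\eps z_*/2)<\alpha$. Under parity, a team wins all its
matches with probability $e^{-Jd}$, and loses them all with the same
probability. Let $p_*=\min(p_1,p_{-1})$. A union bound over teams and over
sets of $\lfloor2\gamma d\rfloor$ exceptional matches bounds the size of rule
(b) by
\[
2N(e/\gamma)^{2\gamma d}p_*^{-2\gamma d}e^{-Jd}.
\]
This tends to zero if $2\gamma\log\{e/(\gamma p_*)\}<J\eps/(1+\eps)$, which
holds for small $\gamma$.

\emph{A clipping inequality.} Decreasing $r=r_N$ only enlarges the
alternative, so we may assume
\begin{equation}\label{eq:r}
3\sqrt2\,I\,d\,r^2N^{-7/2}=(1+\eps)z_*.
\end{equation}
Take any sequence $\theta$ with $\|A\theta\|_1\ge r$, shifted so that zero is
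a median of its coordinates. Put
$\mathcal E=\Psi^\top K\Psi=\|X^\top\Psi\|^2/(2d)$. For $0<\tau\le1$, let
$\theta^\tau$ be $\theta$ with each coordinate clipped to $[-\tau,\tau]$.

The function $\psi_o(u)=\psi(u)-\psi(-u)$ is odd and increasing. The number
$c_\tau=\inf_{0<u\le2\tau}\psi_o(u)/u$ is positive and tends to $2I$ as
$\tau\downarrow0$. Clipping shrinks each contrast without reversing its sign,
so
\begin{align*}
(X^\top\Psi)^\top H\theta^\tau
&=\sum_{i<j}F_{ij}\,\psi_o(\theta_i-\theta_j)(\theta_i^\tau-\theta_j^\tau)\\
&\ge c_\tau\sum_{i<j}F_{ij}(\theta_i^\tau-\theta_j^\tau)^2
\ge c_\tau d(1-\rho)\|H\theta^\tau\|^2.
\end{align*}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:clip}
\mathcal E\ge\tfrac12c_\tau^2(1-\rho)^2d\,\|H\theta^\tau\|^2.
\end{equation}
At most $N/2$ coordinates have each strict sign, so
$|\mathbf1^\top\theta^\tau|\le\sqrt{N/2}\,\|\theta^\tau\|$, and hence
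$\|\theta^\tau\|^2\le2\|H\theta^\tau\|^2$. Also
$\min(|\theta_i-\theta_j|,1)\le|\theta_i^1|+|\theta_j^1|$. Thus
\eqref{eq:psi} and \eqref{eq:clip} with $\tau=1$ give, for large $N$,
\begin{equation}\label{eq:energy}
\|\Psi\|^2\le Cd\|\theta^1\|^2\le C\mathcal E.
\end{equation}

\emph{Power.} We show that the lower limit of the power is at least
$\Phi(z_{1-\nu}+\eps z_*/2)>1-\nu$. Since the sequence $\theta$ is arbitrary,
this gives the uniform claim. We may pass to subsequences. If
$\mathcal E/\sqrt N\to\infty$, then $T\to\infty$ in probability by
\eqref{eq:energy} and Lemma~\ref{lem:clt}(i). So assume
$\mathcal E=O(\sqrt N)$, and take $\tau=1/\log N$. By \eqref{eq:clip},
\[
k:=\#\{i:|\theta_i|>\tau\}\le\tau^{-2}\|\theta^\tau\|^2
=O(\sqrt N\log^2N/d).
\]

Suppose first that $\|\theta\|_\infty\le\log^3N$. Then
\[
\|A(\theta-\theta^\tau)\|_1\le Nk\log^3N=O(N^{3/2}\log^5N/d)=o(r),
\]
because $r$ has order $N^{7/4}/\sqrt d$ by \eqref{eq:r}. For any vector $x$
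with order statistics $x_{(i)}$, the classical bound on Gini's mean
difference is
\[
\|Ax\|_1=\sum_i(2i-N-1)x_{(i)}\le\{N(N^2-1)/3\}^{1/2}\|Hx\|.
\]
Therefore $\|H\theta^\tau\|^2\ge\{3-o(1)\}r^2/N^3$. By \eqref{eq:clip} and
\eqref{eq:r}, $\mathcal E/(I\sqrt{2N})\ge(1+\eps)z_*-o(1)$.
Lemma~\ref{lem:clt}(ii) applies by \eqref{eq:energy}, and shows that rule (a)
has power at least $\Phi(z_{1-\nu}+\eps z_*/2)-o(1)$.

Suppose next that $\max_i\theta_i>\log^3N$. The sets
$\mathcal S_l=\{i:\theta_i>l\log N\}$, $1\le l\le\lfloor\log^2N\rfloor$, are
nested and nonempty, and each has at most $k=o(N)$ elements. Their sizes
cannot halve at every step, so $|\mathcal S_l|\le2|\mathcal S_{l+1}|$ for
some $l<\lfloor\log^2N\rfloor$. By the definition of $\rho$,
\[
\sum_{i\in\mathcal S_{l+1}}\sum_{j\in\mathcal S_l}F_{ij}
\le\frac dN|\mathcal S_{l+1}||\mathcal S_l|
+\rho d\sqrt{|\mathcal S_{l+1}||\mathcal S_l|}
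\le d|\mathcal S_{l+1}|\Bigl(\frac kN+\sqrt2\rho\Bigr).
\]
Some team in $\mathcal S_{l+1}$ therefore plays only $o(d)$ matches against
$\mathcal S_l$. It leads every other opponent by more than $\log N$, and
fails to win such a match with probability $O(1/N)$. The expected number of
matches it fails to win is $o(d)$. By Markov's inequality, rule (b) rejects
with probability tending to one. If $\min_i\theta_i<-\log^3N$, the same
argument applies with losses in place of wins.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
It suffices to treat an arbitrary sequence $r=r_N>0$. Fix $\eps\in(0,1)$.

\emph{Upper bound.} By Friedman's theorem there are $d_0$-regular graphs with
$\rho\to0$, where $d_0=d_0(N)$ tends to infinity slowly enough that
$d_0=o(\log N)$. Repeat every edge
$\lceil(1+\eps)\overline M_N(r)/(Nd_0)\rceil$ times. This leaves $\rho$
unchanged and gives
\[
(1+\eps)\overline M_N(r)\le M\le(1+\eps)\overline M_N(r)+Nd_0.
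\]
Proposition~\ref{prop:test} yields
$\limsup M_A^*(r)/\overline M_N(r)\le1+\eps$.

\emph{Lower bound.} Suppose that $M=M_A^=(r)\le(1-\eps)\overline M_N(r)$
along a subsequence, and take schedules and tests $\varphi$ attaining it. By
Proposition~\ref{prop:floor}, $M\ge\{1-o(1)\}N\log N/J$. So $M/N\to\infty$,
and for large $N$ the first term attains the maximum in \eqref{eq:Mbar}.
Hence
\begin{equation}\label{eq:few}
3\sqrt2\,IMr^2N^{-9/2}\le(1-\eps)z_*.
\end{equation}
We derive a contradiction in four steps.

\emph{Step 1: the prior.} Let $U$ have independent coordinates uniform on
$[-\sqrt3,\sqrt3]$. They have variance one and
$\E e^{xU_k}=\sinh(\sqrt3x)/(\sqrt3x)\le e^{x^2/2}$. Put
\[
\bar d=\frac{2M}{N-1},\qquad B_0=(L+\eps\bar d\,\Id)^{-1/2},\qquad
\Gamma=\E\|AB_0U\|_1.
\]
Let $R_i=\sum_j\sign(U_i-U_j)$. For every $x$,
\[
\|Ax\|_1\ge\sum_{i<j}\sign(U_i-U_j)(x_i-x_j)=R^\top x.
\]
For $j\ne i$ we have $\E\{\sign(U_i-U_j)\mid U_i\}=U_i/\sqrt3$, which gives
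$\E(UR^\top)=NH/\sqrt3$. The $N-1$ eigenvalues of $L$ on $\mathbf1^\perp$
have average $\bar d$. By Jensen's inequality,
\begin{equation}\label{eq:Gamma}
\Gamma\ge\frac N{\sqrt3}\tr(B_0H)\ge\frac{N(N-1)}{\sqrt{3(1+\eps)\bar d}}.
\end{equation}
The map $U\mapsto\|AB_0U\|_1$ is Lipschitz with constant
$N^{3/2}(\eps\bar d)^{-1/2}$. The Poincar\'e inequality on the cube, whose
constant does not depend on the dimension, bounds its variance by
$O(N^3/\bar d)$. Thus $\|AB_0U\|_1=\Gamma\{1+O_P(N^{-1/2})\}$.

Set $\beta=(1+N^{-1/4})r/\Gamma$, $B=\beta B_0$ and $Q_0=B_0LB_0$, so that
$0\preceq Q_0\preceq\Id$. By \eqref{eq:few} and \eqref{eq:Gamma},
\[
I\beta^2\sqrt{N/2}\le(1-\eps^2)z_*+o(1).
\]
In particular $\beta^2=O(N^{-1/2})$. Along a further subsequence,
\[
\|Q_0\|_F^2/N\to\omega\in[0,1],\qquad
I\beta^2\|Q_0\|_F/\sqrt2\to\mu\in[0,z_*).
\]

\emph{Step 2: the second moment.} The matrix $K=XB_0^2X^\top$ has the same
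nonzero eigenvalues as $Q_0$. Hence $\tr K\le N$, and also
$K_{gg}\le2/(\eps\bar d)$. Put $v=XBU$. Since $\E U_k^4\le3$,
\[
\E\sum_gv_g^4\le3\beta^4\sum_gK_{gg}^2=O(1/\bar d).
\]
Moreover $U^\top Q_0^2U$ has mean $\|Q_0\|_F^2$ and variance $O(N)$. As
$\bar d\to\infty$, the symmetric event $\mathcal G$ on which
\[
1\le\frac{\|ABU\|_1}r\le1+2N^{-1/4},\qquad
\sum_gv_g^4\le\bar d^{-1/2},\qquad
\bigl|U^\top Q_0^2U-\|Q_0\|_F^2\bigr|\le N^{3/4}
\]
has probability tending to one. Apply Lemma~\ref{lem:second} with
$Q=\beta^2Q_0$, and write $\Lambda=d\widetilde P/dP_0$. Since
$\|Q\|_\op\to0$ and $I^2\|Q\|_F^2/2\to\mu^2$,
\begin{equation}\label{eq:moment}
\mathrm{TV}(\overline P,\widetilde P)\to0,\qquad
\limsup\E_0\Lambda^2\le e^{\mu^2}.
\end{equation}
The prior is supported on $\{\|A\theta\|_1=r\}$, so
\begin{equation}\label{eq:power}
\liminf\E_0(\varphi\Lambda)\ge1-\nu.
\end{equation}
If $\mu=0$, then $\Lambda\to1$ in $L^2(P_0)$, which contradicts
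\eqref{eq:power}. So assume $\mu>0$, which implies $\omega>0$.

\emph{Step 3: a statistic with shift $\mu$.} Lemma~\ref{lem:clt} applies to
$K$, and gives $T_K\Rightarrow N(0,1)$ under $P_0$. Take any sequence of
values of $U$ in $\mathcal G$, with $\theta=tBU$ as in
Lemma~\ref{lem:second}. Then $t\to1$ and
$\|v\|^2\le3\beta^2N=O(\sqrt N)$, while \eqref{eq:psi} gives
$\|\Psi-Itv\|^2\le C\sum_gv_g^4\to0$. Also
\[
v^\top Kv=\beta^2U^\top Q_0^2U=\beta^2\{\omega N+o(N)\}.
\]
It follows that $\|\Psi\|^2=O(\sqrt N)$ and
$\Psi^\top K\Psi/(I\sqrt{2\omega N})\to\mu$. By Lemma~\ref{lem:clt}(ii),
$T_K\Rightarrow N(\mu,1)$ under $P_\theta$. The sequence was arbitrary, so
the convergence is uniform over $\mathcal G$. It therefore holds under
$\overline P$, and by \eqref{eq:moment} under $\widetilde P$.

\emph{Step 4: no test beats this statistic.} Let $Z\sim N(0,1)$,
$f(x)=e^{\mu x-\mu^2/2}$ and $f_k=\min(f,k)$. Step~3 gives
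\[
\E_0\{\Lambda f_k(T_K)\}\to\E f_k(Z+\mu)=\E\{f(Z)f_k(Z)\},\qquad
\E_0f_k(T_K)^2\to\E f_k(Z)^2.
\]
Since $\E f(Z)^2=e^{\mu^2}$, expanding the square and using
\eqref{eq:moment} yields
\[
\limsup\E_0\{\Lambda-f_k(T_K)\}^2\le\E\{f(Z)-f_k(Z)\}^2=:\delta_k^2,
\]
and $\delta_k\to0$ as $k\to\infty$. Put $c_*=f(z_{1-\alpha})$. Because
$\varphi\Lambda\le c_*\varphi+(\Lambda-c_*)_+$ and $f_k\le f$,
\[
\limsup\E_0(\varphi\Lambda)\le c_*\alpha+\E\{f(Z)-c_*\}_++\delta_k
=\Phi(\mu-z_{1-\alpha})+\delta_k.
\]
Let $k\to\infty$. As $\mu<z_*$, we have $\Phi(\mu-z_{1-\alpha})<1-\nu$, which
contradicts \eqref{eq:power}.

Thus $\liminf M_A^=(r)/\overline M_N(r)\ge1-\eps$. Since $\eps$ is arbitrary
and $M_A^=\le M_A^*$, both assertions follow.
\end{proof}

\end{document}
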